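\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\begin{center}
{\Large Sliding mode control of the Hodgkin--Huxley cable\\[3pt] with axial inductance}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

{\small \noindent Abstract. We ask whether a relay feedback still brings the
potential of a Hodgkin--Huxley fiber to a prescribed target in finite time when
the axial inductance $\varepsilon$ is retained, so that the cable is hyperbolic.
Let $g$ be the current that the relay must compensate, assumed bounded and
Lipschitz in time. We prove that the sliding mode is reached from all bounded
initial data if the gain exceeds both $\|g\|_\infty$ and
$\|g+\varepsilon g_t\|_\infty$. Our bound on the reaching time has the parabolic
form plus a delay of order $\varepsilon$. The second threshold is sharp: for every
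$\varepsilon>0$ there is an arbitrarily small disturbance, for which
$\|g+\varepsilon g_t\|_\infty$ is arbitrarily close to the gain, under which some
solution never reaches the target. Stationary targets and disturbances require no
inductive correction of the gain. For well-prepared $H^2$ data, smooth targets, no
disturbance and a sufficient gain, the exact reaching time converges to the
parabolic one as $\varepsilon\to0$.}

\bigskip

\noindent MSC2020 Subject classification: 35L50, 35B25, 35Q92, 93B52, 93D40, 92C20

\section{Introduction}

The Hodgkin--Huxley (HH) model \cite{HH} describes a nerve fiber as a cable whose
membrane conductances are regulated by three gating variables. Its equation for
the potential is parabolic because the inductance of the axon is neglected.
Lieberstein \cite{Lie} restored this term and obtained a hyperbolic system. The
resulting singular perturbation has been studied from the point of view of
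attractors in \cite{FPY}, \cite{CG}, and its physical role is discussed in
\cite{ETP}. With unit membrane capacitance the model reads
\begin{align}
v_t+i_x+f_1(w)v&=f_2(w)+I_d+I_C &&\text{in }Q,\label{m1}\\
\varepsilon i_t+i+\delta v_x&=0 &&\text{in }Q,\label{m2}\\
k_t&=\alpha_k(v)(1-k)-\beta_k(v)k &&\text{in }Q,\quad k=n,m,h,\label{m3}
\end{align}
where $Q=(0,\infty)\times(0,L)$, $w=(n,m,h)$ and
\[
f_1(w)=g_Kn^4+g_{Na}m^3h+g_l,\qquad
f_2(w)=g_KV_Kn^4+g_{Na}V_{Na}m^3h+g_lV_l .
\]
Here $v$ is the potential, $i$ the axial current, $I_C$ the control and $I_d$ a
disturbance. The conductances $g_K,g_{Na},g_l$ and the diffusion coefficient
$\delta$ are positive, and $\varepsilon>0$ is the ratio of axial inductance to
axial resistance. The ends are sealed and the initial state is given:
\begin{equation}
i(t,0)=i(t,L)=0,\qquad (v,i,w)(0)=(v_0,i_0,w_0).\label{m4}
\end{equation}

For $\varepsilon=0$ and $I_d=0$, Cavaterra, En\u{a}chescu and Marinoschi
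\cite{CEM} studied the relay
\begin{equation}
I_C\in-\rho\sign(v-v^*),\qquad \rho>0,\quad \sign0=[-1,1],\label{relay}
\end{equation}
where $v^*(t,x)$ is the target. They proved that $v=v^*$ from the time
$\|v_0-v^*\|_\infty/(\rho-A)$ on, when $\rho$ exceeds an explicit constant $A$.
They compare $v-v^*$ with the solution of an ordinary differential inclusion (see
\cite{BCGMR} for sliding modes in phase-field systems). This argument uses only
the amplitude of the current $g$ that the relay must compensate, so it also rejects
every bounded disturbance of small enough amplitude.

The question of this paper is whether the sliding mode, and this robustness,
survive the inductance. For $\varepsilon>0$ the comparison argument is lost. The
manifold $v=v^*$ is not even invariant, since a steep axial current pushes the
potential off it. Also, convergence of solutions as $\varepsilon\to0$ does not
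imply that $v=v^*$ exactly for any $\varepsilon>0$.

The closest results that we know are the following. Distributed sliding mode
controllers for the heat and wave equations are designed in \cite{POU}. Labbadi,
Roman and Chitour \cite{LRC} bring one component of an abstract evolution to zero
in finite time, using the sign associated with a Hilbert norm. They either cancel
the coupling by a feedforward term or assume that it is bounded in terms of the
controlled component, which fails for the term $i_x$ in (\ref{m1}). If the
resistance, the ionic currents and the forcing are deleted, our system becomes the
string with dry friction. For that equation Cabannes \cite{Cab} proved finite-time
stopping for special data, Baji, Cabot and D\'{\i}az \cite{BCD} obtained
alternatives between finite-time and exponential convergence, and Haraux
\cite{Har26a}, \cite{Har26b} showed that stopping requires bounded initial slope
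and velocity. We do not treat the string. Our problem is governed by a competition
absent from it, between the resistive relaxation of $i$ and the variation of $g$
in time.

We proceed in two steps, as in \cite{CEM}. In Section 2 we study the system for the
tracking error, with given conductance and forcing $g$. Theorem 2.1 shows that, for
bounded data and $g$ Lipschitz in time, sliding occurs if
\[
\rho>\max\{\|g\|_\infty,\ \|g+\varepsilon g_t\|_\infty\},
\]
with an explicit time bound independent of $L$. Theorem 2.2 shows that the second
threshold cannot be lowered, however small $\|g\|_\infty$ is. Thus any positive
inductance destroys the exact rejection of disturbances known only by their
amplitude. In Section 3 we transfer both results to the HH system and, for
well-prepared data, prove convergence of the reaching times as $\varepsilon\to0$.
Section 4 tests the time bound on explicit examples.

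The use of convex functions of the Riemann invariants for one-dimensional damped
waves is due to Haraux \cite{Har09}, and our one-sided versions are in the spirit
of Kruzhkov \cite{Kru}. The role of a strict margin below the friction threshold is
known for finite-dimensional oscillators \cite{AAC}. The main new step is Lemma
2.2, where a barrier is built from the values of the solution on one well-chosen
characteristic.

\medskip

\noindent\textbf{Notation.} We set $H=L^2(0,L)$, $V=H^1(0,L)$, $y^+=\max\{y,0\}$ and
\[
\|(u,j)\|_\varepsilon=\big\|\,|u|+\sqrt{\varepsilon/\delta}\,|j|\,\big\|_{L^\infty(0,L)} .
\]
The symbol $\|\cdot\|_\infty$ is the essential supremum over $Q$ or $(0,L)$.
Pointwise relations between measurable functions hold almost everywhere. Axial
currents are extended to $x\in\mathbb R$ as odd $2L$-periodic functions, and the
other unknowns and data as even $2L$-periodic functions.

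\section{The simplified system}

We consider
\begin{align}
u_t+j_x+au+\rho\sign u&\ni g\quad\text{in }Q,\label{s1}\\
\varepsilon j_t+j+\delta u_x&=0\quad\text{in }Q,\label{s2}\\
j(t,0)=j(t,L)=0,\qquad (u,j)(0)&=(u_0,j_0),\label{s3}
\end{align}
under the following hypotheses:
\begin{itemize}
\item[(i)] $a,g\in L^\infty(Q)$, $a\ge0$, and $u_0,j_0\in L^\infty(0,L)$;
\item[(ii)] $g_t\in L^\infty(Q)$.
\end{itemize}

\noindent\textbf{Definition 2.1.} A solution of (\ref{s1})--(\ref{s3}) is a pair
$(u,j)\in C([0,\infty);H)^2$, bounded on bounded time intervals and taking the
initial values, whose extension satisfies (\ref{s1})--(\ref{s2}) in distributions
on $(0,\infty)\times\mathbb R$, with $\sign u$ replaced by a measurable selection
$\zeta\in\sign u$.

\medskip

The boundary condition is encoded in the extension. Existence and uniqueness under
(i) follow from the proof of Theorem 3.1 below, with the gates omitted.

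\medskip

\noindent\textbf{Theorem 2.1.} \textit{Let} (i)--(ii) \textit{hold and assume that}
\begin{equation}
\mu:=\rho-\max\{\|g\|_\infty,\ \|g+\varepsilon g_t\|_\infty\}>0.\label{gain}
\end{equation}
\textit{Set $M=\|(u_0,j_0)\|_\varepsilon$ and $\kappa=1+\varepsilon\|a\|_\infty$.
Then $u(t)=0$ for all $t\ge T^*$, where}
\begin{equation}
T^*=\frac M\mu+\varepsilon\Big(30+\log\frac{\kappa\rho}{\mu}\Big).\label{time}
\end{equation}
\textit{If $60^3\kappa\rho M\le\varepsilon\mu^2$, one can also take
$T^*=900\,(\varepsilon^2\kappa\rho M/\mu^2)^{1/3}$. In particular, the reaching time
tends to zero as $\rho\to\infty$.}

\medskip

We first prove an estimate that replaces the maximum principle. We then show that
the distance to the sliding states is halved in a time proportional to its cube
root.

The change of variables $t=\varepsilon t'$, $x=\sqrt{\varepsilon\delta}\,x'$,
$u=\varepsilon u'$, $j=\sqrt{\varepsilon\delta}\,j'$, $a'=\varepsilon a$ reduces the
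system to $\varepsilon=\delta=1$. It leaves $\rho,\mu,\kappa$ unchanged and divides
$M$ by $\varepsilon$. We use this normalization in the two lemmas and in all proofs
of this section.

Set $r=j+u$, $s=j-u$ and $D_\pm=\partial_t\pm\partial_x$. For a Lipschitz function
$\phi(t,x)$ we have $\max\{|r-\phi|,|s-\phi|\}=|u|+|j-\phi|$ and
\begin{equation}
D_+(r-\phi)=-(j+\phi_t)-F,\qquad D_-(s-\phi)=-(j+\phi_t)+F,\label{char}
\end{equation}
where $F=\rho\zeta+au+\phi_x-g$. Thus $r$ and $s$ are locally Lipschitz along almost
every characteristic of $D_+$ and $D_-$, respectively. This justifies the chain
rules and integrations below.

We say that $\phi$ has \textit{margin} $\theta\ge0$ if $|\phi_x-g|\le\rho-\theta$.
In that case $F\ge\theta$ where $u>0$, $F\le-\theta$ where $u<0$, and
$|F|\le2\rho+a|u|$. Suppose also that $b:=\phi_t+\phi\ge0$, and put $p=(r-\phi)^+$,
$q=(s-\phi)^+$. Then
\begin{equation}
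\begin{aligned}
&D_+p+D_-q\le0&&\text{where }p>0\text{ and }q>0,\\
&D_+p\le|u|-\theta-b&&\text{where }p>q,\\
&D_+p\le2\rho+a|u|&&\text{where }0<p\le q.
\end{aligned}\label{cases}
\end{equation}
Indeed, in the first and third cases $j=(r+s)/2>\phi$, so $j+\phi_t\ge b\ge0$. In
the second case $u>0$ and $j=r-u>\phi-u$. In the same way, the last two lines hold
for $D_-q$ with $p$ and $q$ interchanged. Finally, $D_+p=0$ where $p=0$, and
$D_-q=0$ where $q=0$.

A \textit{sliding current} is a function $\phi=e^{-t}\Phi(x)$ with $\Phi$ bounded and
Lipschitz on $\mathbb R$. No symmetry is required. If $\phi$ has margin $0$, then
$(0,\phi)$ solves (\ref{s1})--(\ref{s2}) on the line.

\medskip

\noindent\textbf{Lemma 2.1.} \textit{Let} (i) \textit{hold. Let $\phi$ be a sliding
current with margin $\theta\ge0$ for $t_0<t<t_1$, and let $N(t)\ge0$ be Lipschitz
with $N'\ge-\min\{\theta,N\}$. If $|u|+|j-\phi|\le N$ at $t=t_0$, then the same holds
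for all $t\in[t_0,t_1]$.}

\medskip

\noindent\textbf{Proof.} We apply (\ref{cases}) to $\phi+N$, for which $b=N+N'\ge0$.
Let $\tilde p,\tilde q$ be the corresponding functions after changing the signs of
$u,j,\zeta,g,\phi$, and let $E=p+q+\tilde p+\tilde q$. Since $|u|\le N+E$, we have
$|u|-\theta-b\le E$. Therefore
\[
D_+(p+\tilde p)+D_-(q+\tilde q)\le2E,\qquad
\frac d{dt}\int_{\mathbb R}e^{-|x|}E\,dx\le3\int_{\mathbb R}e^{-|x|}E\,dx .
\]
As $E(t_0)=0$, Gronwall's lemma gives $E=0$.\hfill$\square$

\medskip

\noindent\textbf{Lemma 2.2.} \textit{Under the hypotheses of Theorem} 2.1,
\textit{let $d>0$ and let $\phi$ be a sliding current such that}
\begin{equation}
|\phi_x-g|\le\rho,\qquad |u|+|j-\phi|\le d\label{close}
\end{equation}
\textit{at $t=t_0$. Assume that $\tau:=60(\kappa\rho d/\mu^2)^{1/3}\le1$. Then some
sliding current satisfies} (\ref{close}) \textit{at $t=t_0+3\tau$ with $d/2$ in place
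of $d$.}

\medskip

\noindent\textbf{Proof.} \textit{Step 1. The resistance creates a margin.} For any
function $\phi=e^{-t}\Phi(x)$, the difference $y=\phi_x-g$ solves
$y_t+y=-(g+g_t)$. Hence, for $t\ge t'$,
\begin{equation}
|y(t',x)|\le\rho\quad\Longrightarrow\quad
|y(t,x)|\le\rho-\mu\big(1-e^{-(t-t')}\big).\label{relax}
\end{equation}
So $\phi$ has margin $0$ for $t\ge t_0$ and margin $\theta:=\mu\tau/2$ for
$t\ge t_0+\tau$. By Lemma 2.1 the second bound in (\ref{close}) persists for
$t\ge t_0$.

We replace $(j,g)$ by $(j-\phi,g-\phi_x)$. This changes neither the equations on the
line nor $g+g_t$. Moving the origin of time to $t_0+\tau$, we now have
\begin{equation}
|u|+|j|\le d,\qquad |g|\le\rho-\theta\qquad\text{for }t\ge0,\label{red}
\end{equation}
and we must find the new sliding current at $t=2\tau$. Set $R=32d/\theta$. From
$d=\mu^2\tau^3/(60^3\kappa\rho)\le2\theta\tau^2/60^3$ we get
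\begin{equation}
d\le\theta/16\le\rho,\qquad 4R\le\tau.\label{small}
\end{equation}

\textit{Step 2. A characteristic on which $u$ is small.} Fix $x_0\in\mathbb R$ and
let $I=[x_0-R,x_0+R]$. By (\ref{red}),
\[
\tfrac12(u^2+j^2)_t+(uj)_x\le-\theta|u| .
\]
We multiply by $\chi=e^{-|x-x_0|/R}$ and integrate. Since
$|\chi'uj|\le\theta\chi|u|/32$, the flux is absorbed by the right-hand side, and
$\frac{31}{32}\theta\iint\chi|u|\le d^2R$. Thus
\[
\int_0^\infty\!\!\int_I|u|\,dx\,dt\le\frac{3d^2R}{\theta}.
\]
By Fubini's theorem there is $\sigma\in(0,\tau)$ such that the characteristic segment
\[
\Gamma:\quad t=\gamma(x):=\sigma+x-x_0+R,\quad x\in I,
\]
satisfies
\begin{equation}
\nu:=\int_\Gamma|u|\,dx\le\frac{3d^2R}{\theta\tau}
=\frac{384\,d^2}{60^3\kappa\rho}\le\frac{d^2}{512\,\kappa\rho}.\label{nu}
\end{equation}
Such $\sigma$ form a set of positive measure. We may therefore also assume that
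(\ref{red}) and the equation for $r$ hold along $\Gamma$, and that the trace of $s$
on $\Gamma$ is $r-2u$.

\textit{Step 3. A local barrier.} Along $\Gamma$ we have
\[
\frac d{dx}(e^\gamma r)=e^\gamma\big(g-\rho\zeta+(1-a)u\big).
\]
Let $\Psi$ be the primitive of $e^\gamma(g-\rho\zeta)|_\Gamma$ that equals
$e^\gamma r$ at $x=x_0-R$, and set $\psi=e^{-t}\Psi(x)$. Since $\gamma$ is increasing,
\[
|r-\psi|\le\kappa\nu\le d/8,\qquad \psi_x-g=-\rho\zeta\qquad\text{on }\Gamma .
\]
In $\Omega=\{(t,x):x\in I,\ t>\gamma(x)\}$ we thus have $|\psi|\le9d/8$, and $\psi$
has margin $0$ by (\ref{relax}). Define
\[
\bar\phi=\frac78\psi+\frac d4+\frac\theta{16}|x-x_0|,\qquad
p=(r-\bar\phi)^+,\qquad q=(s-\bar\phi)^+ .
\]
By (\ref{red}), $\bar\phi$ has margin $\theta/16$ in $\Omega$, and clearly
$\bar\phi_t+\bar\phi\ge0$. On $\Gamma$ we have
$r-\frac78\psi=\frac18r+\frac78(r-\psi)\le d/4$, whence $p=0$ and $q\le2|u|$. On the
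vertical sides of $\Omega$ we have $\bar\phi\ge5d/4$, so $p$ and $q$ vanish near them.
Since $|u|\le\theta/16$ and $2\rho+a|u|\le2\kappa\rho$, (\ref{cases}) yields
\begin{equation}
D_+p+D_-q\le0,\qquad D_+(p^2)\le4\kappa\rho\,q,\qquad D_-(q^2)\le4\kappa\rho\,p
\quad\text{in }\Omega.\label{pq}
\end{equation}

Take $(t,x)\in\Omega$ with $t>\tau+4R$, and let $C_\pm$ be the parts in $\Omega$ of the
backward characteristics of $D_\pm$ from this point. Both end on a vertical side,
because $\gamma\le\tau+2R$. Integrating the first inequality of (\ref{pq}) over the
part of $\Omega$ below $C_+\cup C_-$, we obtain, for almost every such point,
\[
\int_{C_+}q\,dt+\int_{C_-}p\,dt\le\int_\Gamma q\,dx\le2\nu .
\]
We then integrate the other two inequalities along $C_+$ and $C_-$. With (\ref{nu})
this gives $p^2,q^2\le8\kappa\rho\nu\le d^2/64$ at $(t,x)$.

Changing the signs of $u,j,\zeta,g$ replaces $\psi$ by $-\psi$ and gives the
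corresponding lower bound. By (\ref{small}) and continuity in time, we conclude that
\begin{equation}
\max\Big\{\Big|r-\frac78\psi\Big|,\ \Big|s-\frac78\psi\Big|\Big\}
\le\frac{3d}8+\frac\theta{16}|x-x_0|\qquad\text{for }t=2\tau,\ x\in I.\label{loc}
\end{equation}

\textit{Step 4. Gluing.} All functions are now evaluated at $t=2\tau$. Set
\[
B_{x_0}=\min\Big\{d,\ \frac78\psi+\frac{3d}8+\frac\theta{16}|x-x_0|\Big\}\ \text{ on }I,
\qquad B_{x_0}=d\ \text{ outside }I .
\]
The second entry of the minimum exceeds $d$ at the ends of $I$. Hence $B_{x_0}$ is
Lipschitz and $|B_{x_0}'-g|\le\rho$. By (\ref{red}) and (\ref{loc}),
$B_{x_0}\ge\max\{r,s\}$ on $\mathbb R$, and $B_{x_0}\le\min\{r,s\}+d$ for
$|x-x_0|\le2d/\theta$.

Let $B$ be the minimum of the $B_{x_0}$ over $x_0\in(2d/\theta)\mathbb Z$. Locally only
finitely many of them differ from $d$, so
\[
|B'-g|\le\rho,\qquad \max\{r,s\}\le B\le\min\{r,s\}+d\qquad\text{on }\mathbb R .
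\]
The sliding current equal to $B-d/2$ at $t=2\tau$ satisfies (\ref{close}) with $d/2$.
Adding back the current subtracted in Step 1 ends the proof.\hfill$\square$

\medskip

\noindent\textbf{Proof of Theorem 2.1.} The sliding current $0$ has margin $\mu$. We
apply Lemma 2.1 with $N'=-\min\{\mu,N\}$, $N(0)=M$. This settles the case $M=0$, and in
general it gives
\begin{equation}
|u|+|j|\le\mu\,e^{-(t-M/\mu)}\qquad\text{for }t\ge M/\mu.\label{decay}
\end{equation}
At $t_0=M/\mu+\log(60^3\kappa\rho/\mu)$, condition (\ref{close}) therefore holds with
$\phi=0$ and $d=\mu^2/(60^3\kappa\rho)$, for which $\tau=1$.

We iterate Lemma 2.2. It yields (\ref{close}) with $2^{-l}d$ at the times $t_l$ defined
by $t_{l+1}=t_l+3\cdot2^{-l/3}\tau$. By (\ref{relax}) and Lemma 2.1, $|u|\le2^{-l}d$ for
all $t\ge t_l$. Since $t_l\le t_0+15\tau$ for every $l$, we get $u=0$ for
$t\ge t_0+15\tau$. This proves (\ref{time}), as $3\log60+15<30$.

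If $60^3\kappa\rho M\le\mu^2$, we start the iteration at $t_0=0$ with $d=M$. Then $u=0$
for $t\ge15\tau=900(\kappa\rho M/\mu^2)^{1/3}$.\hfill$\square$

\medskip

We now show that the term $\varepsilon g_t$ in (\ref{gain}) is necessary.

\medskip

\noindent\textbf{Theorem 2.2.} \textit{Let $\varepsilon,\delta,\rho,L,\eta>0$ be
arbitrary and let $a=0$. There are a forcing $g$, with $g,g_t\in L^\infty(Q)$ and}
\begin{equation}
\|g\|_\infty\le\eta,\qquad \|g+\varepsilon g_t\|_\infty\le\rho+\eta,\qquad
\lim_{t\to\infty}\|g(t)\|_\infty=0,\label{bad}
\end{equation}
\textit{and a Lipschitz solution of} (\ref{s1})--(\ref{s3}) \textit{such that
$u(t)\not\equiv0$ for every $t\ge0$. Moreover $|u|,|u_t|,|j|\le\eta$ and
$\|u(t)\|_\infty\to0$.}

\medskip

\noindent\textbf{Proof.} We may assume $\eta\le\rho$. Let $y_0=\eta/(4\rho+2\eta)$ and
define $W\in C^{1,1}[0,\infty)$ by $W(0)=W'(0)=0$ and
\[
W''=\begin{cases}\rho&\text{on }(0,y_0)\cup(1-y_0,1),\\
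-\eta/2&\text{on }(y_0,1-y_0),\\ 0&\text{on }(1,\infty).\end{cases}
\]
The choice of $y_0$ gives $W'(1/2)=0$. Hence $W(y)=W(1-y)>0$ on $(0,1)$ and $W=0$ on
$[1,\infty)$. For $\lambda>0$ and $0<\ell_0<L/2$ set
\[
\ell(t)=\ell_0e^{-\lambda(t+t^2)},\qquad u(t,x)=\ell(t)^2\,W\big(x/\ell(t)\big).
\]
Then $u>0$ exactly for $0<x<\ell(t)$, and
\begin{equation}
|u|+|u_t|+|u_{tt}|\le C\big(\ell^2+\ell'^2+\ell|\ell''|\big)
\le C_\lambda\ell_0^2e^{-t}.\label{utt}
\end{equation}
Let $j$ solve $j_t+j=-u_x$ with $j_0(x)=-\rho\min\{x,(2\ell_0-x)^+\}$. It is Lipschitz,
vanishes at $x=0$ and $x=L$, and satisfies $|j|\le C\ell_0$.

For $x<\ell_0$ define $t_x$ by $\ell(t_x)=x$ and put $\zeta=e^{-(t-t_x)^+}$. For
$x>\ell_0$ put $\zeta=-j_x/\rho=-e^{-t}j_0'/\rho$. In both cases $\zeta\in\sign u$. So
$(u,j)$ is a solution with forcing
\[
g=u_t+z,\qquad z=j_x+\rho\zeta .
\]
We have $z(0)=0$. Moreover $z_t+z$ equals $\rho-W''(x/\ell)$ for $x<\ell(t)$ and
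vanishes for $x>\ell(t)$. That is,
\begin{equation}
z_t+z=\Big(\rho+\frac\eta2\Big)\mathbf 1_{\{y_0<x/\ell(t)<1-y_0\}}.\label{zeq}
\end{equation}
Since $\partial_t\log(x/\ell)=\lambda(1+2t)$, for fixed $x$ the indicator is nonzero
after time $t'$ on a set of length at most $\log(1/y_0)/(\lambda(1+2t'))$. Splitting
the variation of constants formula at $t/2$, we get
\[
0\le z\le\frac{2\rho\log(1/y_0)}{\lambda}\Big(e^{-t/2}+\frac1{1+t}\Big).
\]
We choose first $\lambda$ large and then $\ell_0$ small. This bound, (\ref{utt}) and
(\ref{zeq}) then give all the assertions, also in the original variables.
\hfill$\square$

\medskip

The two theorems determine the critical gain for the class of forcings with
$|g|\le G_0$ and $|g+\varepsilon g_t|\le G_1$, where $0<G_0\le G_1$. Every $\rho>G_1$
produces sliding for all these forcings and all bounded data, and no $\rho<G_1$ does.
When $\varepsilon=0$, the comparison argument needs only $\rho>G_0$, however fast $g$
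varies.

\section{The complete system}

We return to (\ref{m1})--(\ref{relay}) and assume:
\begin{itemize}
\item[(i)$_1$] the rates $\alpha_k,\beta_k$ are positive and locally Lipschitz on
$\mathbb R$, as are those of \cite{HH};
\item[(ii)$_1$] $v_0,i_0\in L^\infty(0,L)$ and $w_0\in L^\infty(0,L;[0,1]^3)$;
\item[(iii)$_1$] $v^*\in W^{2,\infty}(Q)$, $v^*_x=0$ at $x=0,L$, and
$I_d,\partial_tI_d\in L^\infty(Q)$.
\end{itemize}
We write (\ref{m3}) as $w_t=K(v,w)$ and denote by $w_\infty(v)$ the vector with components
$k_\infty=\alpha_k/(\alpha_k+\beta_k)$. Then
\begin{equation}
k_t=(\alpha_k+\beta_k)(v)\,\big(k_\infty(v)-k\big).\label{gate}
\end{equation}
Hence $w$ stays in any closed box containing $w_0$ as long as $w_\infty(v)$ does.

\medskip

\noindent\textbf{Definition 3.1.} A solution of (\ref{m1})--(\ref{relay}) is a vector
$(v,i,w)\in C([0,\infty);H)^5$, bounded on bounded time intervals and taking the initial
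values, whose extension satisfies (\ref{m1})--(\ref{m3}) in distributions with
$I_C=-\rho\zeta$ for a measurable $\zeta\in\sign(v-v^*)$.

\medskip

\noindent\textbf{Theorem 3.1.} \textit{Under} (i)$_1$--(iii)$_1$ \textit{there is a
unique solution, and $w\in[0,1]^3$.}

\medskip

\noindent\textbf{Proof.} We replace $\sign$ by its Yosida approximation
$\sign_\lambda y=\max\{-1,\min\{1,y/\lambda\}\}$. In the unknowns
$\sqrt{\varepsilon/\delta}\,i\pm v$ and $w$, the extended system is diagonal with a locally
Lipschitz right-hand side. Integration along characteristics and the Banach fixed point
theorem give a unique local bounded solution, which inherits the symmetries of the data.

By (\ref{gate}), $w_\lambda\in[0,1]^3$. The other two equations then have at most linear
growth, uniformly in $\lambda$. So the solution is global, and bounded on each $(0,T)$
independently of $\lambda$. Since
\[
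(\sign_\lambda y-\sign_{\lambda'}y')(y-y')\ge-2(\lambda+\lambda'),
\]
the quantity
\[
E=\|v_\lambda-v_{\lambda'}\|_H^2+\frac\varepsilon\delta\|i_\lambda-i_{\lambda'}\|_H^2
+\|w_\lambda-w_{\lambda'}\|_{H^3}^2
\]
satisfies $E'\le CE+C(\lambda+\lambda')$ on $(0,T)$, where $H^3=H\times H\times H$. The
approximations therefore converge in $C([0,T];H)^5$.

A weak-star limit $\zeta$ of $\sign_\lambda(v_\lambda-v^*)$ satisfies $|\zeta|\le1$ and
$\zeta(v-v^*)=|v-v^*|$, so the limit is a solution. For two solutions the same computation
gives $E'\le CE$, whence uniqueness.\hfill$\square$

\medskip

To state the gain condition, fix
\[
M\ge\big\|\big(v_0-v^*(0),\ i_0+\delta v^*_x(0)\big)\big\|_\varepsilon,\qquad
J=[\inf v^*-M,\ \sup v^*+M],
\]
and a closed box $\mathcal B\subset[0,1]^3$ containing $w_\infty(J)$ and the values of
$w_0$. The choice $\mathcal B=[0,1]^3$ is always allowed. Set
\[
G(t,x,w)=f_2(w)-f_1(w)v^*-v^*_t+I_d,\qquad \dot G=G_t+\nabla_wG\cdot K(v,w),
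\]
\[
A_0=\sup|G|+\delta\|v^*_{xx}\|_\infty,\qquad
A_\varepsilon=\sup\max\{|G|,|G+\varepsilon\dot G|\}+\delta\|v^*_{xx}\|_\infty .
\]
The suprema are over almost every $(t,x)\in Q$ and all $v\in J$, $w\in\mathcal B$. For
fixed $M$ and $\mathcal B$ we have $A_\varepsilon=A_0+O(\varepsilon)$.

\medskip

\noindent\textbf{Theorem 3.2.} \textit{Let} (i)$_1$--(iii)$_1$ \textit{hold and let
$\varepsilon>0$.}
\begin{itemize}
\item[(a)] \textit{If $\rho>A_\varepsilon$, then $v(t)=v^*(t)$ for all}
\[
t\ge\frac{M}{\rho-A_\varepsilon}
+\varepsilon\Big(30+\log\frac{\kappa\rho}{\rho-A_\varepsilon}\Big),\qquad
\kappa=1+\varepsilon(g_K+g_{Na}+g_l).
\]
\item[(b)] \textit{If $v^*$ and $I_d$ do not depend on $t$, then $\rho>A_0$ suffices for
$v=v^*$ after a finite time.}
\item[(c)] \textit{Let $v^*=v_r$ be a constant resting potential, that is,
$f_1(w_r)v_r=f_2(w_r)$ with $w_r=w_\infty(v_r)$. If}
\[
\rho>\max\{\|I_d\|_\infty,\ \|I_d+\varepsilon\partial_tI_d\|_\infty\},
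\]
\textit{then $v=v_r$ after a finite time for all data close enough to $(v_r,0,w_r)$ in
$L^\infty$. Conversely, for all $\rho,\eta>0$ there are a disturbance $I_d$ with the
properties} (\ref{bad}) \textit{and data within $\eta$ of $(v_r,0,w_r)$ such that
$v(t)\not\equiv v_r$ for every $t\ge0$.}
\end{itemize}

\noindent\textbf{Proof.} Let $i^*$ solve $\varepsilon i^*_t+i^*=-\delta v^*_x$ with
$i^*(0)=-\delta v^*_x(0)$. It vanishes at $x=0,L$, and
$|i^*_x|\le\delta\|v^*_{xx}\|_\infty$. The pair $u=v-v^*$, $j=i-i^*$ solves
(\ref{s1})--(\ref{s3}) with
\[
a=f_1(w),\qquad g=G(t,x,w)-i^*_x,\qquad
g+\varepsilon g_t=G+\varepsilon\dot G+\delta v^*_{xx}.
\]
Hypothesis (i) holds, and $g$ is Lipschitz in time on bounded intervals, uniformly in $x$.

Assume $\rho>A_0$, and let $t_1$ be the supremum of the times up to which $|g|\le\rho$.
Since $|g(0)|\le A_0$, we have $t_1>0$. On $[0,t_1)$, Lemma 2.1 with $\phi=0$ and constant
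$N$ gives $|u|\le M$. Hence $v\in J$, $w\in\mathcal B$ and $|g|\le A_0$ there. By
continuity $t_1=\infty$. In particular (ii) holds and
$|g+\varepsilon g_t|\le A_\varepsilon$, so (a) follows from Theorem 2.1.

For (b), we note that (\ref{decay}) uses only the bound on $|g|$. It thus applies with
$\mu=\rho-A_0$ and gives $\|u(t)\|_\infty\to0$. The rates in (\ref{gate}) are bounded below
on $J$, so $w\to w_\infty(v^*)$ and $w_t\to0$ uniformly in $x$. As $i^*$ is stationary,
$g_t\to0$ uniformly. We apply Theorem 2.1 from a sufficiently late time.

For (c), we let the data tend to $(v_r,0,w_r)$. Then $J$ and $\mathcal B$ can be shrunk to
$v_r$ and $w_r$. Since $K(v_r,w_r)=0$, both $G-I_d$ and $\dot G-\partial_tI_d$ tend to zero
uniformly, and (a) applies.

For the converse, take $(u,j,g)$ from Theorem 2.2 with a smaller parameter $\eta'$. Set
$v=v_r+u$ and $i=j$, and let $w$ solve (\ref{m3}) with $w_0=w_r$. This is the solution
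corresponding to
\[
I_d=g+f_1(w)v-f_2(w).
\]
By (\ref{gate}), $|w-w_r|+|w_t|\le C\eta'$ and $w(t)\to w_r$ uniformly. So $I_d-g$ and its
time derivative are $O(\eta')$, and $I_d-g\to0$ uniformly as $t\to\infty$. It suffices to
take $\eta'$ small.\hfill$\square$

\medskip

We finally compare the exact reaching times. For $\varepsilon\ge0$ let
\[
T_\varepsilon=\inf\{t\ge0:\ v_\varepsilon(t')=v^*(t')\text{ for all }t'\ge t\},
\]
where $\varepsilon=0$ refers to the parabolic Neumann problem of \cite{CEM}.

\medskip

\noindent\textbf{Theorem 3.3.} \textit{Let} (i)$_1$--(iii)$_1$ \textit{hold with $I_d=0$
and $v^*_{xxt}\in L^\infty(Q)$. Let $v_0\in H^2(0,L)$, $v_0'(0)=v_0'(L)=0$ and
$i_0=-\delta v_0'$. Assume that $\rho>A_0$, where $A_0$ is computed with some
$M>\|v_0-v^*(0)\|_\infty$. Then $T_0<\infty$ and}
\[
\lim_{\varepsilon\to0}T_\varepsilon=T_0,\qquad
T_\varepsilon\le T_0+C\sqrt\varepsilon\quad\textit{for small }\varepsilon .
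\]

\noindent\textbf{Proof.} For small $\varepsilon$ the number $M$ is admissible and
$\rho-A_\varepsilon\ge(\rho-A_0)/2$. By Theorem 3.2 and its proof, $T_\varepsilon$ and
$v_\varepsilon$ are bounded uniformly in $\varepsilon$. The function $y=i^*_{xt}$ solves
$\varepsilon y_t+y=-\delta v^*_{xxt}$ with $y(0)=0$. Hence $i^*_t$, $a_t$ and $g_t$ are
uniformly bounded too. We work on an arbitrary interval $(0,T)$, with constants independent
of $\varepsilon$.

For $\sigma>0$ write $\Delta u=u(t+\sigma)-u(t)$, and likewise for $j$, and set
$E=\|\Delta u\|_H^2+\frac\varepsilon\delta\|\Delta j\|_H^2$. Since
$j_0=-\delta u_0'\in H^1_0(0,L)$, the pair $(u-u_0,j-j_0)$ satisfies (\ref{s2}), and
$(u-u_0)_t+(j-j_0)_x$ is bounded in $H$. The energy estimate for this pair gives
$E(0)\le C\sigma^2$. By the monotonicity of $\sign$ and $a\ge0$,
\[
\tfrac12E'+\tfrac1\delta\|\Delta j\|_H^2\le C\sigma\|\Delta u\|_H .
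\]
We integrate, divide by $\sigma^2$ and let $\sigma\to0$, obtaining
\[
\|u_t\|_{L^\infty(0,T;H)}+\sqrt\varepsilon\,\|j_t\|_{L^\infty(0,T;H)}
+\|j_t\|_{L^2(0,T;H)}\le C .
\]
Equations (\ref{s1}) and (\ref{s2}) now bound first $j$ and then $u$ in
$L^\infty(0,T;V)$.

After eliminating $i_x$, equation (\ref{m1}) becomes
\[
v_t-\delta v_{xx}+f_1(w)v+\rho\zeta=f_2(w)+\varepsilon(i_t)_x,
\]
with $i_t$ bounded in $L^2(0,T;H)$. We subtract the equations for $\varepsilon$ and
$\varepsilon'$, test with $v_\varepsilon-v_{\varepsilon'}$, and add the corresponding
estimate for the gates. Gronwall's lemma bounds the differences of $v$ and of the gates in
$C([0,T];H)$ by $C(\varepsilon+\varepsilon')$. The limit $(\bar v,\bar w)$ solves the
parabolic problem, with $\bar v\in W^{1,\infty}(0,T;H)\cap L^\infty(0,T;V)$. The same estimate
shows that this solution is unique.

From $\|y\|_\infty^2\le C\|y\|_H\|y\|_V$ we get
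$\|v_\varepsilon(t)-\bar v(t)\|_\infty\le C\sqrt\varepsilon$ on $[0,T]$. Since $T$ is
arbitrary, $T_0\le\liminf T_\varepsilon<\infty$. At $t=T_0$ we have $\bar v=v^*$, and $j$ is
bounded in $V$. Therefore $\|(u,j)(T_0)\|_\varepsilon\le C\sqrt\varepsilon$. Theorem 2.1,
applied from the time $T_0$, gives $T_\varepsilon\le T_0+C\sqrt\varepsilon$.\hfill$\square$

\section{Explicit examples}

We check that neither term of (\ref{time}) can be dispensed with. For $a=0$, a constant
$g\in[0,\rho)$ and data $(u_0,j_0)=(M,0)$, the solution is $u=(M-\mu t)^+$, $j=0$. So the
term $M/\mu$ is optimal.

We next show that, for $a=g=0$ and $L\ge\sqrt{\varepsilon\delta}$, the reaching time can
exceed $M/\rho+\varepsilon/10$. By scaling we take $\varepsilon=\delta=\rho=1$. Let
$\Phi(0)=0$, with $\Phi'=1$ on $(0,\frac14)\cup(\frac34,1)$, $\Phi'=-1$ on
$(\frac14,\frac34)$ and $\Phi'=0$ on $(1,L)$. For small $\omega>0$ take
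\[
u_0=0.065\cdot\mathbf 1_{(1/4,\,1/4+\omega)},\qquad j_0=\Phi+u_0,
\]
so that $M\le0.38$. Extend $\Phi$ as an axial current and set $P=r-e^{-t}\Phi$,
$S=s-e^{-t}\Phi$.

By (\ref{char}), $D_+(P^2)+D_-(S^2)\le0$. Hence $P=S=0$ in the characteristic triangle with
base $(\frac14+\omega,\,2L-\frac14-\omega)$. Consider the adjacent strip
\[
\tfrac14<x-t<\tfrac14+\omega,\qquad 0<t<\tfrac12-\omega .
\]
There $|S|\le C\omega$, because $D_-S$ is bounded and $S(0)=0$ on $(0,L)$. Also
$F=\zeta-e^{-t}$ there, so $D_+P\ge-P/2-(1-e^{-t})-C\omega$. Integration yields
\[
e^{t/2}P\ge0.13-4\big(\cosh(t/2)-1\big)-C\omega\ge0.004-C\omega .
\]
For small $\omega$ we get $u=(P-S)/2>0$ throughout the strip. The reaching time is therefore
at least $\frac12-\omega>M+\frac1{10}$.

Some points remain undecided. We have not optimized the numerical constants, and we do not
know whether the logarithm in (\ref{time}) is needed. The borderline gain
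$\rho=\|g+\varepsilon g_t\|_\infty$ is not covered. Finally, the disturbance of Theorem 2.2
acts on finer and finer spatial scales, and the set where the target is missed shrinks to a
point. We do not know whether $\rho>\|g\|_\infty$ suffices for time-dependent forcings that are
uniformly Lipschitz in both variables.

\end{document}
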